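# Vectorial exceptional families of elements by a single separation

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal Z$ be a topological vector space ordered by a convex cone $C$ with nonempty interior, and let $T$ be a nonempty-valued mapping from a convex cone $\mathbb K$ of a normed space $X$ into $L(X,\mathcal Z)$. Suppose that the associated vector variational inequality is solvable on the intersection of $\mathbb K$ with each closed ball about the origin. We give a short proof that either the vector complementarity problem is solvable or $(T,\mathbb K)$ has a $C$-exceptional family of elements. This theorem is due to Chiang for $X$ complete, $\mathbb K$ closed, and $C$ closed and pointed. Our proof uses one separation of convex sets in $X\times\mathbb R$ and quotes no other result.

**Keywords** Vector complementarity problems · Exceptional families of elements · Dual cones · Separation of convex sets

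**Mathematics Subject Classification** 49J40 · 90C33

## 1 Introduction

All vector spaces below are real, and all cones contain the origin. We fix a normed space $X$, a topological vector space $\mathcal Z$, and a convex cone $C\subset\mathcal Z$ with $\operatorname{int}C\ne\emptyset$. The continuous linear mappings from $X$ to $\mathcal Z$ form the space $L(X,\mathcal Z)$, and $X^*=L(X,\mathbb R)$. We write $\langle y,u\rangle$ for $y(u)$. The letter $\mathbb K$ stands for a convex cone in $X$, and for $r>0$ we put

$$\mathbb B_r=\{u\in X:\|u\|\le r\},\qquad \mathbb K_r=\mathbb K\cap\mathbb B_r .$$

Let $T$ assign a nonempty set $T(x)\subset L(X,\mathcal Z)$ to each $x\in\mathbb K$. For a convex set $\Omega\subset\mathbb K$, the generalized vector variational inequality GVVI$(T,\Omega)$ asks for $x\in\Omega$ and $y\in T(x)$ with

$$\langle y,u-x\rangle\notin-\operatorname{int}C\quad\text{for all }u\in\Omega .$$

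The case $\Omega=\mathbb K$ is the multivalued vector complementarity problem MVCP$(T,\mathbb K)$.

Vector complementarity problems go back to Chen and Yang [3]. Exceptional families arose in the scalar theory, in the work of Smith [11] and of Isac, Bulavski and Kalashnikov [8], as unbounded families of points that must exist when a complementarity problem has no solution. For mappings into $X^*$, Bianchi, Hadjisavvas and Schaible [2, Theorem 3.1] derived this alternative from the solvability of the truncated problems alone. Chiang [4] defined exceptional families for mappings into $L(X,\mathcal Z)$ and proved the corresponding vectorial alternative [4, Theorem 3.1].

Our purpose is to simplify the proof of Chiang's theorem. The proof in [4], which is the only earlier one we know, has three stages. A separation in $\mathcal Z$ produces a scalar problem. The scalar functional is then decomposed by an intersection formula for normal cones, quoted from [1]. Finally, the decomposition is lifted back to $L(X,\mathcal Z)$. We replace all three stages by one separation in $X\times\mathbb R$.

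The ingredients have precedents. The form of the operator that we construct, a rank-one operator minus the given one, is taken from Chiang's proof, and our last step is a version of the segment argument in [4, Theorem 2.1]. Separation in $X\times\mathbb R$ is the classical way to prove the sum and intersection rules of convex analysis; see, for instance, [5, Theorem 5.4]. The set that we separate is the strict epigraph, over an open ball, of the Gerstewitz functional [7] composed with an affine mapping, although no property of that functional will be needed.

Section 2 fixes the notation for dual cones. Section 3 contains the theorem and its complete proof. In Sect. 4, which the proof does not depend on, we draw two consequences and compare our argument with that of [4].

## 2 Vectorial dual cones

As in [4], the $C$-dual cone of a convex set $\Omega\subset X$ at $x\in\Omega$ is

$$\Omega^*(C,x)=\{y\in L(X,\mathcal Z):\langle y,u-x\rangle\notin-\operatorname{int}C\text{ for all }u\in\Omega\}.$$

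Thus $(x,y)$ solves GVVI$(T,\Omega)$ exactly when $x\in\Omega$ and $y\in T(x)\cap\Omega^*(C,x)$. For $\mathcal Z=\mathbb R$ and $C=\mathbb R_+$ we drop $C$ from the notation. Testing with $u=0$ and $u=2x$ shows that

$$\mathbb K^*(x)=\{g\in X^*:\langle g,x\rangle=0\text{ and }\langle g,u\rangle\ge0\text{ for all }u\in\mathbb K\}.$$

For $g\in X^*$ and $e\in\mathcal Z$, the operator $u\mapsto\langle g,u\rangle e$ is denoted by $g\otimes e$.

The set $-\operatorname{int}C$ is open, convex and stable under multiplication by positive numbers. We also use two elementary facts:

(i) $(-\operatorname{int}C)-C\subset-\operatorname{int}C$, since the left side is an open subset of $-C$.

(ii) If $e\in\operatorname{int}C$ and $z\in\mathcal Z$, then $z-te\in-\operatorname{int}C$ for all large $t>0$, since $t^{-1}z-e\to-e$.

## 3 Exceptional families of elements

We recall Chiang's definition. A family $\{x_r:r>0\}\subset\mathbb K\setminus\{0\}$ is a *$C$-exceptional family of elements* ($C$-EFE) for $(T,\mathbb K)$ if, with $\rho(r)=\|x_r\|$, the following hold.

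**VE1.** $\rho(r)\to\infty$ as $r\to\infty$.

**VE2.** For each $r>0$ there are $y_r\in T(x_r)$ and $\widehat y_r\in-\mathbb B^*_{\rho(r)}(C,x_r)\setminus\{0\}$ with

$$\langle\widehat y_r+y_r,x_r\rangle=0\quad\text{and}\quad\langle\widehat y_r+y_r,u\rangle\in C\ \text{ for all }u\in\mathbb K .$$

In the terminology of [4], adapted from [9], $T$ is *$C$-EFE acceptable* if MVCP$(T,\mathbb K)$ is solvable or $(T,\mathbb K)$ has a $C$-EFE.

The next statement is [4, Theorem 3.1], without the assumptions that $X$ is complete, $\mathbb K$ is closed, and $C$ is closed and pointed.

**Theorem 3.1** *Let $\mathbb K$ be a convex cone in a normed space $X$, and let $T$ be a multivalued mapping from $\mathbb K$ into $L(X,\mathcal Z)$ with nonempty values. If GVVI$(T,\mathbb K_r)$ is solvable for every $r>0$, then $T$ is $C$-EFE acceptable.*

*Proof* Suppose that MVCP$(T,\mathbb K)$ has no solution, and fix $e\in\operatorname{int}C$. For each $r>0$ take a solution $(x_r,y_r)$ of GVVI$(T,\mathbb K_r)$. Then $y_r\in\mathbb K_r^*(C,x_r)\setminus\mathbb K^*(C,x_r)$. By Theorem 3.2 below, $\|x_r\|=r$, and there are $g_r\in\mathbb K^*(x_r)$ and $\widehat y_r\in-\mathbb B_r^*(C,x_r)\setminus\{0\}$ with $\widehat y_r+y_r=g_r\otimes e$. This operator vanishes at $x_r$ and maps $\mathbb K$ into $C$. Hence $\{x_r:r>0\}$ is a $C$-EFE. □

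**Theorem 3.2** *Let $r>0$, $x\in\mathbb K_r$, $y\in\mathbb K_r^*(C,x)$ and $e\in\operatorname{int}C$. There is $g\in\mathbb K^*(x)$ such that $\widehat y=g\otimes e-y$ belongs to $-\mathbb B_r^*(C,x)$. If moreover $y\notin\mathbb K^*(C,x)$, then $\widehat y\ne0$ and $\|x\|=r$.*

The only tool is the basic Hahn–Banach separation theorem [10, Theorem 3.4(a)].

**Lemma 3.3** *Let $U$ and $V$ be disjoint nonempty convex sets in a normed space, with $U$ open. Then there are a continuous linear functional $\Lambda$ and a number $\gamma$ such that $\Lambda<\gamma$ on $U$ and $\Lambda\ge\gamma$ on $V$.*

*Proof of Theorem 3.2* The set

$$U=\{(u,t)\in X\times\mathbb R:\ \|u\|<r,\ \ \langle y,u-x\rangle-te\in-\operatorname{int}C\}$$

is open and convex. By (ii), it contains $(0,t_0)$ for some $t_0>0$. It does not meet $\mathbb K\times\{0\}$, because $y\in\mathbb K_r^*(C,x)$. Lemma 3.3 therefore gives $g\in X^*$ and $\alpha,\gamma\in\mathbb R$ with

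$$\langle g,u\rangle-\alpha t<\gamma\le\langle g,k\rangle\quad\text{for all }(u,t)\in U,\ k\in\mathbb K .$$

Being bounded below on the cone $\mathbb K$, the functional $g$ is nonnegative there. Taking $k=0$ gives $\gamma\le0$, and then $(u,t)=(0,t_0)$ gives $\alpha>0$. After dividing by $\alpha$, we may assume that $\alpha=1$.

Now $\langle g,u\rangle<t$ on $U$, so no point $(u,\langle g,u\rangle)$ lies in $U$. This says that

$$\langle y,u-x\rangle-\langle g,u\rangle e\notin-\operatorname{int}C \tag{1}$$

whenever $\|u\|<r$. The left side is continuous in $u$ and $-\operatorname{int}C$ is open, so (1) holds for all $u\in\mathbb B_r$. At $u=x$ it rules out $\langle g,x\rangle>0$. Hence $\langle g,x\rangle=0$ and $g\in\mathbb K^*(x)$. Consequently the left side of (1) equals $\langle\widehat y,x-u\rangle$ for every $u\in X$, and (1) on $\mathbb B_r$ is the assertion $\widehat y\in-\mathbb B_r^*(C,x)$.

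Finally, let $y\notin\mathbb K^*(C,x)$, and take $w\in\mathbb K$ with $\langle y,w-x\rangle\in-\operatorname{int}C$. By (i),

$$\langle\widehat y,x-w\rangle=\langle y,w-x\rangle-\langle g,w\rangle e\in-\operatorname{int}C .$$

So (1) fails at $u=w$ while it holds at $u=x$, whence $\widehat y\neq0$. By homogeneity, (1) also fails at $u=x+s(w-x)$ for every $s>0$. These points therefore lie outside $\mathbb B_r$. Letting $s\to0$ gives $\|x\|\ge r$, and so $\|x\|=r$. □

## 4 An intersection formula and norming functionals

The intersection formula on which [4] relies is not assumed above. It follows from Theorem 3.2, in vectorial form.

**Theorem 4.1** *For $r>0$, $x\in\mathbb K_r$ and $e\in\operatorname{int}C$,*

$$\mathbb K_r^*(C,x)=\mathbb B_r^*(C,x)+\{g\otimes e:g\in\mathbb K^*(x)\}.$$

*Proof* Theorem 3.2 gives the inclusion $\subset$. Conversely, let $y=b+g\otimes e$ with $b\in\mathbb B_r^*(C,x)$ and $g\in\mathbb K^*(x)$. If $\langle y,u-x\rangle\in-\operatorname{int}C$ for some $u\in\mathbb K_r$, then (i) yields

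$$\langle b,u-x\rangle=\langle y,u-x\rangle-\langle g,u\rangle e\in-\operatorname{int}C,$$

contrary to the choice of $b$. □

For $\mathcal Z=\mathbb R$ and $C=\mathbb R_+$ this reads $\mathbb K_r^*(x)=\mathbb B_r^*(x)+\mathbb K^*(x)$. Sum rules of a similar shape are known for Pareto subdifferentials [6], and we claim no novelty for the formula itself.

**Remark 4.2** One appeal to the Hahn–Banach theorem is to be expected, because the scalar case of Theorem 3.1 already implies the existence of norming functionals in every Banach space $Y$.

To see this, let $v_0\in Y$, and give $X=Y\times\mathbb R$ the norm $\|(v,s)\|=\|v\|+|s|$. Put $p=(v_0,1)$ and $\mathbb K=\mathbb R_+p$, and let $T$ be constantly $\{y\}$, where $\langle y,(v,s)\rangle=-s$. The problem on $\mathbb K_r$ is solved at $rp/\|p\|$, while the problem on $\mathbb K$ has no solution. Condition VE2 thus provides a nonzero $\widehat y\in X^*$ with $\langle\widehat y,p\rangle=\|\widehat y\|\,\|p\|$. Scale it to norm one and write $\langle\widehat y,(v,s)\rangle=\langle f,v\rangle+cs$. Then $\|f\|\le1$, $|c|\le1$ and $\langle f,v_0\rangle+c=\|v_0\|+1$, which forces $\langle f,v_0\rangle=\|v_0\|$.

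We close with a comparison of the two proofs of Theorem 3.1. In [4], the equality $\|x_r\|=r$ comes from Theorems 2.1 and 2.2 of that paper. A separation in $\mathcal Z$ then yields a scalarizing functional, whose properties occupy Lemma 3.4 there. The scalar intersection formula [1, Theorem 4.1.16], itself a consequence of a further separation, is combined with the description of $\mathbb B_r^*(x)$ by the normalized duality mapping. Two auxiliary operators carry the result back to $\mathcal Z$, where the required properties are checked.

The present proof needs no functional on $\mathcal Z$, no intersection formula, no duality mapping and no lifting. Its single separating hyperplane is the graph of $g$, and the fact that this graph misses $U$ is already the required vector inequality on the open ball.

## References

1. Aubin, J.P., Ekeland, I.: Applied Nonlinear Analysis. Wiley, New York (1984)
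2. Bianchi, M., Hadjisavvas, N., Schaible, S.: Exceptional families of elements for variational inequalities in Banach spaces. J. Optim. Theory Appl. **129**, 23–31 (2006)
3. Chen, G.Y., Yang, X.Q.: The vector complementary problem and its equivalences with the weak minimal element in ordered spaces. J. Math. Anal. Appl. **153**, 136–158 (1990)
4. Chiang, Y.: Vectorial exceptional families of elements. J. Glob. Optim. **47**, 53–62 (2010)
5. Cuong, D.V., Mordukhovich, B.S., Nam, N.M., Cartmell, A.: Algebraic core and convex calculus without topology. arXiv:2001.00276 (2020)
6. El Maghri, M., Laghdir, M.: Pareto subdifferential calculus for convex vector mappings and applications to vector optimization. SIAM J. Optim. **19**, 1970–1994 (2009)
7. Gerth, C., Weidner, P.: Nonconvex separation theorems and some applications in vector optimization. J. Optim. Theory Appl. **67**, 297–320 (1990)
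8. Isac, G., Bulavski, V., Kalashnikov, V.: Exceptional families, topological degree and complementarity problems. J. Glob. Optim. **10**, 207–225 (1997)
9. Isac, G., Németh, S.Z.: REFE-acceptable mappings: necessary and sufficient condition for the nonexistence of a regular exceptional family of elements. J. Optim. Theory Appl. **137**, 507–520 (2008)
10. Rudin, W.: Functional Analysis, 2nd edn. McGraw-Hill, New York (1991)
11. Smith, T.E.: A solution condition for complementarity problems: with an application to spatial price equilibrium. Appl. Math. Comput. **15**, 61–69 (1984)
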